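# A Depth Dichotomy for Recurrent Distance Filtering on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs with $n$ nodes, a message passing network may need $\Omega(n)$ layers to separate all nodes that the 1-WL test separates. The GRED architecture of Ding et al. (2024) lets each layer read the whole graph, sorted by distance, and is known to match 1-WL layer for layer. We determine the minor-closed graph classes on which this guarantee can be improved to sublinear depth. If the class contains every fan (a path plus a node adjacent to all of it), GRED needs $\Omega(n)$ layers to match 1-WL, whatever its width, eigenvalues and hop range. If the class excludes even one fan, $O(\log n)$ layers suffice, provided that width and precision are unrestricted and the hop range covers the diameter. This logarithmic bound is optimal whenever the class contains all trees. We also construct planar graphs of maximum degree four that need linear depth, and graphs on which marking one node lowers the required depth from $\Theta(\log n)$ to $O(1)$.

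## 1 Introduction

The distinguishing power of message passing neural networks (MPNNs) is that of the one-dimensional Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). Reaching it takes one layer per round of the test, and already on paths the number of rounds is linear.

GRED (Ding et al., 2024) removes the one-hop restriction. A layer groups the nodes by their distance to the target and runs a linear RNN over the groups. Its authors prove that a wide layer encodes these groups injectively, and deduce that GRED distinguishes every pair of graphs that 1-WL distinguishes (their Corollaries 4.2 and 4.3). That argument still spends one layer on each round. Since a single layer can see every node, one would hope for far fewer.

We ask how many layers can be saved. A fan gives a simple obstruction: its apex collapses the distances, so information must travel along the path one step per layer. Our main result is that on minor-closed classes there is no other obstruction to logarithmic depth. Excluding any one fan brings the depth down to $O(\log n)$. This covers forests, cacti, graphs with bounded block size and graphs with bounded cycle length, with no restriction on degrees or node features.

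The difficulty is that GRED stores one state per node, so it cannot hold a separator fixed and recurse on both sides. We show that distances let it recognize and compress long thin parts of the graph instead.

Our contributions are the following. Upper bounds assume unrestricted width and precision and a hop range that covers the diameter. Lower bounds hold for all parameter choices.

- On a minor-closed class, the depth needed to match 1-WL is $\Theta(n)$ if the class contains every fan, and $O(\log n)$ otherwise.
- In the second case, the depth is $\Theta(\log n)$ if the class contains all trees.
- Linear depth is also needed on planar graphs of maximum degree four. On graphs of bounded pathwidth that exclude a fixed fan minor, constant depth suffices when one node is marked, but logarithmic depth can be necessary without the mark.

## 2 Related Work

Three lines of work bear on our results.

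**Multi-hop MPNNs.** Abboud et al. (2022) and Feng et al. (2022) show that aggregation by distance is more expressive than 1-WL. Zhang et al. (2023) formalize it as the test SPD-WL, and prove that it identifies cut edges but not, in general, cut nodes. Li et al. (2020) give a depth bound for distance encodings on random regular graphs that improves by a factor $K$ with $K$ hops. We know of no earlier classification of graph classes by the depth that such models need.

**Iteration numbers.** 1-WL can take $n-1$ rounds (Kiefer and McKay, 2020), and higher-dimensional tests can also take linearly many (Fürer, 2001). Logarithmically many rounds suffice for bounded treewidth (Grohe and Verbitsky, 2006) and for planar graphs (Grohe and Kiefer, 2021). Those results color tuples of nodes, and Theorem 4.2 shows that both fail for SPD-WL. Our two basic hard families use familiar devices: an apex that hides distances, as in Zhang et al. (2023), and recursively defined pairs of trees, as in quantifier-depth lower bounds (see Pikhurko and Verbitsky, 2011).

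**Excluded fans.** We use the theorem of Huynh et al. (2020), proved independently by Dang and Thomas, on 2-connected graphs of large pathwidth. Chudnovsky et al. (2026, 9.2) decompose 2-connected graphs without a fan minor into cycles and 3-connected parts without long paths. Lemma A.2 is an elementary statement in the same spirit. Our compression follows the idea of parallel tree contraction (Miller and Reif, 1985), which we must carry out without node identifiers.

## 3 Architecture

This section recalls the model and defines the depth that we measure.

**Preliminaries.** Input graphs $G=(V,E)$ are finite, simple and connected, with node features $c_0$ and shortest-path distance $d$. SPD-WL computes the colors

$$c_{t+1}(v)=\{\!\{(d(v,u),c_t(u)) : u\in V\}\!\}. \tag{1}$$

Restricting (1) to $d(v,u)\le1$ gives 1-WL. The *type* $\mathrm{wl}(v)$ is the sequence of all 1-WL colors of $v$. A coloring is *equitable* if nodes of equal color have equal multisets of neighbor colors. As is standard, $\mathrm{wl}$ is the coarsest equitable refinement of the features. The fan $F_f$ is a path on $f$ nodes together with an apex adjacent to all of them.

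**GRED layer.** Let $\boldsymbol x_{v,k}$ aggregate the representations at distance $k$ from $v$. A layer with hop range $K$ computes

$$\boldsymbol s_v=\sum_{k=0}^K\boldsymbol\Lambda^k\boldsymbol W_{\rm in}\boldsymbol x_{v,k}$$

and applies a node-wise network. The output of $L$ layers at $v$ is therefore a function of $c_L(v)$.

Conversely, fix $n$ and a finite feature set, and let $K$ cover the diameter. Then a wide network computes $c_L$ on graphs with at most $n$ nodes (Ding et al., Corollary 4.2). For instance, one-hot colors and $\boldsymbol\Lambda=\boldsymbol I/(n+1)$ store the color counts as digits in base $n+1$.

**Depth.** For a class $\mathcal C$, let $L_{\mathcal C}(n)$ be the least $L$ such that

$$c_L(v)=c_L(w)\ \Longrightarrow\ \mathrm{wl}(v)=\mathrm{wl}(w) \tag{2}$$

for all nodes $v,w$ of graphs in $\mathcal C$ with at most $n$ nodes and arbitrary features. This is the depth at which GRED can match 1-WL on $\mathcal C$.

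On a fixed graph, a function of the nodes is *known at time $t$* if it is constant on the classes of $c_t$. A set is known if its indicator is. Any tuple of known functions is known, so computations can run in parallel. If $g$ is known, then $v\mapsto\{\!\{(d(v,u),g(u)):u\in V\}\!\}$ is known one round later.

**Lemma 3.1.** *If $\mathrm{wl}$ is known on $G$ at time $t$, then (2) holds with $L=t+2$ for every node $v$ of $G$ and every node $w$ of any connected graph $H$.*

*Proof.* If $c_{t+2}(v)=c_{t+2}(w)$, the same colors $c_{t+1}$ occur in both graphs. Write $\mathrm{wl}=\phi\circ c_t$ on $G$, and color $H$ by $\phi\circ c_t$ too. Each node of $H$ shares its color and its multiset of neighbor colors with a node of $G$. So $\phi\circ c_t$ is equitable on the disjoint union. It refines the features and agrees on $v$ and $w$. ∎

## 4 Expressiveness Analysis

We first state the upper bound, which is the main technical result.

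**Theorem 4.1 (Logarithmic depth).** *Let $G$ be a connected graph with $n\ge2$ nodes and no $F_f$ minor. Then $\mathrm{wl}$ is known at time $O_f(\log n)$. If $G$ also has pathwidth at most $p$ and some node has a unique feature, then $\mathrm{wl}$ is known at time $O_{f,p}(1)$.*

Appendix A contains the proof. The matching lower bounds are proved in Section 5. They need no features and hold even for graph-level outputs.

**Theorem 4.2 (Lower bounds).** *For all $k,h\ge1$, 1-WL distinguishes each of the following:*

*(a) a pair of connected subgraphs of a fan, each with $4k+5$ nodes, that have the same multiset of colors $c_k$;*

*(b) a pair of trees, each with at most $3\cdot4^h$ nodes, that have the same multiset of colors $c_{h-1}$.*

Together, the theorems give the classification.

**Corollary 4.3 (Depth of GRED).** *Let $\mathcal C$ be minor-closed. If $\mathcal C$ contains every fan, then $L_{\mathcal C}(n)=\Theta(n)$. Otherwise $L_{\mathcal C}(n)=O(\log n)$, and $L_{\mathcal C}(n)=\Theta(\log n)$ if $\mathcal C$ contains all trees.*

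*Proof.* 1-WL stabilizes within $n-1$ rounds, so Lemma 3.1 gives $L_{\mathcal C}(n)\le n+1$. A minor-closed class that omits $F_f$ has no member with an $F_f$ minor, so Theorem 4.1 and Lemma 3.1 apply to it. The lower bounds follow from Theorem 4.2. ∎

In particular, no minor-closed class has an intermediate depth such as $\log^2n$ or $\sqrt n$. Compared with MPNNs, distance filtering saves exponentially on cacti and at most a constant factor on outerplanar graphs.

## 5 Hard Instances

We now prove Theorem 4.2.

**Fans.** Let $G$ be an apex joined to two paths with $2k+2$ nodes each. Let $H$ be an apex joined to paths with $2k+1$ and $2k+3$ nodes. For a path node $v$, let $e(v)$ be its distance along the path to the nearer end. 1-WL recognizes the apex by its degree and then determines $e$. The value $k+1$ occurs only in $H$, so 1-WL distinguishes the graphs.

For $t\le k$, the values $\min(e,t)$ have the same multiset in both graphs. We claim that the apexes share their color $c_t$, and that on path nodes $c_t$ is a common function of $\min(e,t)$. Suppose this holds for some $t<k$. The value $\min(e(v),t+1)$ determines $\min(e,t)$ on $v$ and on its path neighbors. All other path nodes are at distance two from $v$, and their colors follow by subtraction. This proves the claim for $t+1$, and hence (a).

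**Trees.** Let $A_0$ be a single node and $B_0$ a rooted edge. The trees $A_{i+1}$ and $B_{i+1}$ have a root with two children, and each child carries two subtrees. These pairs are $(A_i,A_i),(B_i,B_i)$ in $A_{i+1}$, and $(A_i,B_i),(A_i,B_i)$ in $B_{i+1}$.

The trees $A_h$ and $B_h$ have at most $3\cdot4^h$ nodes and, by induction, differ as rooted trees. The root is the only node of degree two whose neighbors both have degree three, so they also differ as unrooted trees. 1-WL distinguishes all non-isomorphic trees (see Pikhurko and Verbitsky, 2011).

For nodes $v,w$ of equal depth in these trees, write $v\equiv_kw$ if either the depth is less than $2k$, or an isomorphism between the subtrees at their depth-$2k$ ancestors maps $v$ to $w$. We show by downward induction on $k\le h$ that $v\equiv_kw$ implies $c_{h-k}(v)=c_{h-k}(w)$. The case $k=h$ is trivial.

For $k<h$, we build a bijection between the tree of $v$ and the tree of $w$. Match the nodes of depth less than $2k$ on the two root paths, and use the given isomorphism, if any, below them. The remaining nodes form subtrees hanging from these paths, rooted at depth at most $2k$. In each of them, exactly half of the nodes of depth $2k+2$ root a copy of $A_{h-k-1}$, and the others root a copy of $B_{h-k-1}$. We can therefore match corresponding hanging subtrees by depth, using isomorphisms on these copies.

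The bijection turns distances from $v$ into distances from $w$ and respects $\equiv_{k+1}$, which completes the induction. Finally, $A_h$ and $B_h$ each contain two copies of $A_{h-1}$ and two of $B_{h-1}$ at depth two. So some bijection between them respects $\equiv_1$, which gives (b). ∎

## 6 Conclusion

On minor-closed classes, a wide GRED network with full hop range matches 1-WL in sublinear depth exactly when a fan is excluded, and logarithmic depth then suffices. The constants in our upper bound are large, and we give no bound on width or precision. We also leave open which minor-closed classes admit constant depth. Appendix B shows that excluding both a fan and a tree is not enough.

## A Proof of Theorem 4.1

For bounded pathwidth, we measure distances from a known set $R$ and compress the long thin parts that avoid $R$. In constantly many rounds this either determines $\mathrm{wl}$ or produces a known set of half the size (Sections A.1–A.4). Section A.5 applies this to the blocks of a general graph.

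We repeatedly use the following fact.

**(F)** In a graph with no $F_f$ minor, a connected set disjoint from a path has fewer than $f$ neighbors on that path.

### A.1 Three general lemmas

**Lemma A.1 (Reachability).** *Let $G$ have no $F_f$ minor, and let $Y,W$ be disjoint known sets. Suppose each component of $G[Y]$ has at most two neighbors outside $W$. Then the union of the components with a neighbor in $W$ is known $O(f)$ rounds later.*

*Proof.* Assume $W\ne\emptyset$, put $\delta(x)=d(x,V\setminus Y)$, and define

$$Y_0=\{x\in Y:d(x,W)=\delta(x)\},$$
$$Y_{i+1}=\{x\in Y: d(x,y)<\delta(x)+\delta(y)\text{ for some }y\in Y_i\}.$$

Each step takes one round. If $d(x,y)<\delta(x)+\delta(y)$, a shortest $x$–$y$ path stays in $Y$. So every $Y_i$ lies in the desired union. We show that $Y_{4f}$ is all of it.

Otherwise, some path $P$ in $G[Y]$ leads from $Y_0$ to a node outside $Y_{4f}$. The index $\min\{i:x\in Y_i\}$ grows by at most one along an edge. Hence $P$ has nodes $x_1,\dots,x_{2f}$ of indices $2,4,\dots,4f$, and $d(x_i,x_j)\ge\delta(x_i)+\delta(x_j)$ for $i\ne j$.

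Shortest paths from these nodes to $V\setminus Y$ are thus disjoint except at their last nodes. The last nodes lie outside $W$, so $f$ of the paths end at the same node. Their portions after the last visit to $P$ violate (F). ∎

A *chain* consists of connected node sets $P_1,\dots,P_m$, the *pieces*, and distinct nodes $s_0,\dots,s_m$, the *joints*, such that:

- $s_{i-1},s_i\in P_i$ and $P_i\cap P_{i+1}=\{s_i\}$, and all other pairs of pieces are disjoint;
- every edge with an endpoint in $\bigcup_i P_i\setminus\{s_0,s_m\}$ lies within a piece.

Restricting to consecutive pieces, or merging them, gives another chain.

**Lemma A.2 (Chains).** *There is a function $\ell(f,m)$ with the following property. Let $M$ have no $F_f$ minor, let $X$ be a node set with at most two neighbors, and let $P$ be a path on $\ell(f,m)$ nodes in $M[X]$. Then $M$ has a chain with $m$ pieces inside $X$ whose joints lie on $P$.*

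*Proof.* It suffices to find a chain with $m'=3m+2$ pieces and joints on $P$. At most two of its pieces contain a neighbor of $X$, and the others lie in $X$. Put $N=f((m'+1)(2f+1)+1)$ and $\ell=N^{f^2+1}$, and number the nodes of $P$ in order.

A *bridge* is a chord of $P$, or a component of $M-V(P)$ with its edges to $P$. Its *span* is the open interval between its first and last attachments. By (F), the spans containing a given node have fewer than $f$ right ends and fewer than $f$ left ends. So each node lies in fewer than $f^2$ distinct spans.

Take the largest $k$ such that some interval $I$ of $N^{f^2+1-k}$ nodes lies in $k$ distinct spans. Call these $k$ spans *long* and all others *short*. By maximality, a short span contains fewer than $w=|I|/N$ nodes of $I$.

We claim that every subinterval of $I$ with $(2f+1)w$ nodes has a node in no short span. Otherwise, a minimal cover by short spans $(x_i,y_i)$ has at least $2f+1$ members. In their natural order they satisfy $x_i<x_{i+1}<y_i\le x_{i+2}$. Choose an $x_i$–$y_i$ path $Q_i$ through the corresponding bridge. The $Q_i$ with odd $i\le2f+1$, joined by the segments $[y_i,x_{i+2}]$, form a path. Join the $Q_i$ with even $i\le 2f$ in the same way, and add their segments $(x_{i+1},y_i]$. This gives a connected set that is disjoint from the path and adjacent to $x_3,x_5,\dots,x_{2f+1}$, contrary to (F).

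Bridges with long spans attach to the left of $I$, so by (F) they have fewer than $f$ attachments in $I$ altogether. Some subinterval with $(m'+1)(2f+1)w$ nodes avoids these attachments. Choose nodes $s_0<\dots<s_{m'}$ in it that lie in no short span. Any bridge attached strictly between $s_0$ and $s_{m'}$ then has all its attachments in one segment $[s_{i-1},s_i]$. Adding each such bridge to one such segment gives the pieces. ∎

**Lemma A.3 (Local stabilization).** *Run 1-WL on a colored graph $M$, which may also have labeled arcs. Let $X,S$ be disjoint node sets such that $S$ contains all neighbors of $X$, and suppose $M[X]$ has no path on $\ell$ nodes, counting arcs as edges. Then the number of rounds that change the partition of $X\cup S$ is bounded in terms of $\ell$ and $|S|$.*

*Proof.* Depth-first search shows that $M[X]$ has treedepth $h<\ell$. That is, it can be emptied in $h$ steps that each delete one node from every component. With $|S|\le s$, we prove the bound

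$$T(0,s)=s,\qquad T(h,s)=s+(s+1)T(h-1,2s+2).$$

The case $h=0$ is clear.

Consider the classes of the partition of $X\cup S$. The number of classes contained in $S$ never decreases and is at most $s$. Suppose it is the same at times $a<b$, and round $b$ changes the partition. It suffices to show $b-a\le T(h-1,2s+2)$.

During this period, classes inside $S$ do not split, and every part of a class that meets $X$ still meets $X$. So round $b$ separates two nodes of $X$. Let $X'$ be a union of at most $s+2$ components of $M[X]$ that contains these two nodes and, for each node of $S$ whose class at time $b$ meets $X$, a member of that class.

Suppose a round $i\in(a,b]$ separates two nodes of $X'\cup S$. By the choice of $X'$, it separates two nodes of $X'$. If $i\ge2$, round $i-1$ must then have separated two of their neighbors, which lie in $X'\cup S$. Thus all rounds in $(a,b]$ change the partition of $X'\cup S$. Move one suitable node from each component of $M[X']$ into $S$ and apply induction. ∎

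### A.2 Dominators

Fix a known nonempty set $R$, and call $\rho(x)=d(x,R)$ the *level* of $x$. A path is *rising* if each step increases $\rho$. Write $u\preceq x$ if a rising path leads from $u$ to $x$, or equivalently if $d(u,x)=\rho(x)-\rho(u)$.

We say that $u$ *dominates* $x$ if $u$ is the only node of its level with $u\preceq x$. Equivalently, every rising path from $R$ to $x$ contains $u$. This is the ancestor relation of a rooted forest, where each node counts as its own ancestor. Let $D(u)$ be the set of nodes dominated by $u$. A rising path from $u$ to a node of $D(u)$ stays in $D(u)$.

A rooted forest on $V$ is *readable* if ancestors are dominators and the set of levels of each node's ancestors is known. The dominator forest is readable after $O(1)$ rounds. In a readable forest, $u$ is an ancestor of $x$ exactly when $u\preceq x$ and $\rho(u)$ is in this set. So in one round each node can collect the values of a known function on its ancestors and on its descendants.

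The *Strahler number* $\sigma\ge0$ of a forest is defined by the rule that $\sigma(x)\ge j+1$ exactly when $x$ has two incomparable descendants with $\sigma\ge j$. It does not increase from parent to child, and it is at most $\log_2n$. Moreover:

**(S)** The descendants of $x$ with Strahler number $\sigma(x)$ form a path in the forest, and so have distinct levels.

**Lemma A.4.** *Take a readable forest with $\sigma\le J$ and known node labels. Within $O(J+1)$ rounds, $\sigma$ is known, and so is every function invariant under the automorphisms of the labeled forest.*

*Proof.* Given the set $\{\sigma\ge j\}$, find its members that have no proper descendant in it. The set $\{\sigma\ge j+1\}$ consists of the nodes with two such descendants. This computes $\sigma$.

Add $\rho$ to the labels, and let $\theta(x)$ be the isomorphism type of the labeled subtree at $x$. By (S), $\theta(x)$ is determined by the labels on one path and by the types and attachment levels of the subtrees hanging from it. These subtrees have smaller Strahler number, so each value of $\sigma$ costs $O(1)$ rounds. The sequence of values of $\theta$ along the ancestors of $x$ determines its orbit. ∎

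**Lemma A.5.** *If $G$ has pathwidth at most $p$, the dominator forest has $\sigma\le2p+1$.*

*Proof.* We show by induction that $\sigma(x)\ge2j$ forces $G[D(x)]$ to have pathwidth at least $j$. If $\sigma(x)\ge2j+2$, take pairwise incomparable descendants $u_1,u_2,u_3$ with $\sigma\ge2j$. In a path decomposition of $G[D(x)]$ of width at most $j$, each $D(u_i)$ contains a whole bag. Say the middle one of these bags lies in $D(u_2)$. There are rising paths from $R$ to $u_1$ and to $u_3$ that avoid $u_2$, and hence avoid $D(u_2)$. Their portions from $x$ onward connect $D(u_1)$ to $D(u_3)$ within $D(x)$ and miss the middle bag, a contradiction. ∎

### A.3 Compressing chains

In this subsection and the next, $G$ has no $F_f$ minor and pathwidth at most $p$. Constants depend only on $f$ and $p$, and $\sigma$ refers to the dominator forest.

**Links.** The *signature* of a node $a$ is $(\rho(a),\sigma(a))$. Let

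$$S(a)=\{x\in D(a): d(x,a')\ge d(x,a)+2\text{ for all }a'\ne a\text{ with the signature of }a\}.$$

For distinct $a,a'$ of equal signature, the sets $S(a)$ and $S(a')$ are disjoint. The triangle inequality shows that no edge joins them.

Call a pair $(a,b)$ *admissible* if $a\ne b$, both nodes lie in $S(a)$, and $\sigma(a)=\sigma(b)$. Its *interior* is the union of the components of $G-\{a,b\}$ that lie in $S(a)$ and are adjacent to both $a$ and $b$. A nonempty interior together with the *terminals* $a,b$ is a *link*, of *kind* $\kappa=(\sigma(a),\rho(a),\rho(b))$. Interiors avoid $R$.

Let $U_\kappa$ be the union of the links of kind $\kappa$. By (S), $a$ and $\kappa$ determine $b$. The links of kind $\kappa$ are therefore the components of $G[U_\kappa]$. The link with first terminal $a$ equals $D(a)\cap U_\kappa$, and its terminals are identified within it by their signatures.

All sets $U_\kappa$ are known after $O(1)$ rounds. Indeed, a node $x\in D(a)$ tests whether $x\in S(a)$ by counting the nodes with the signature of $a$ within distance $d(x,a)+1$. This identifies the admissible pairs of each kind. Taking unions over the pairs of one kind, apply Lemma A.1 to

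$$Y=\bigcup\big(S(a)\setminus\{a,b\}\big),\qquad W=V\setminus\bigcup S(a).$$

Apply it again with the nodes $a$ added to $W$, and once more with the nodes $b$ added instead. The three results identify the interiors.

**Lemma A.6.** *There is a constant $m_0$ such that every chain in $G$ with $m_0$ pieces that avoids $R$ has three consecutive joints with the following property: the outer two are the terminals of a link, and the middle one is in its interior.*

*Proof.* Put $k=8p+9$ and $m_0=2k$. A rising path from $R$ to $s_k$ enters the chain through an end. By symmetry we may assume $s_0\preceq s_1\preceq\dots\preceq s_k$. For $i<l<k$, the joint $s_i$ dominates $P_l$, since a rising path from $R$ to $P_l$ that avoids $s_i$ would visit $s_k$ before $s_{k-1}$. So $\sigma$ is nonincreasing on $s_0,\dots,s_{k-1}$. By Lemma A.5, it is constant on five consecutive ones, $z_0,\dots,z_4$. Let $Q_1,\dots,Q_4\subseteq D(z_0)$ be the pieces between them.

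Let $a'\ne z_1$ have the signature of $z_1$. By (S), $a'\notin D(z_0)$. A path from $x\in Q_2\cup Q_3$ to $a'$ must therefore visit $z_0$, or visit $z_3$ and later $z_4$. In both cases some step increases $\rho$, so its length is at least $\rho(x)-\rho(a')+2=d(x,z_1)+2$. Hence $Q_2\cup Q_3\subseteq S(z_1)$. The component of $G-\{z_1,z_3\}$ that contains $z_2$ lies in $Q_2\cup Q_3$ and is adjacent to both $z_1$ and $z_3$. ∎

**Packings.** A *packing* $\mathcal F$ is a family of links in which the interior of each member is disjoint from all other members. It is known if each node knows the kinds of the members that contain it. Its *compression* $M$ is obtained from $G$ by deleting the interiors and adding an arc $a\to b$ for each member. The underlying simple graph of $M$ is a minor of $G$. A chain in $M$ *lifts* to a chain in $G$ with the same joints: add to each piece the interiors of the members with both terminals in it.

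**Lemma A.7.** *For every known set $Y$, some packing of links contained in $Y$ is known after $O(1)$ rounds and has the following property: no link contained in $Y$ has both terminals and an interior node in $M$.*

*Proof.* Label the dominator forest by $\rho$ and by membership in $Y$ and in each $U_\kappa$. Its automorphisms permute the links contained in $Y$, preserving kinds and terminals. Among invariant packings of such links, choose $\mathcal F$ with $|V(M)|$ minimal. It is known by Lemma A.4.

Suppose a link $\Gamma$ with terminals $a,b$ violates the property. Then so do its images under the automorphisms. Distinct images are disjoint, because they have the same kind.

Let $\Gamma'\in\mathcal F$. Its interior avoids $a$ and $b$. Since $\Gamma'\ne\Gamma$, it has a terminal outside $\{a,b\}$. So $\Gamma'\setminus\{a,b\}$ is connected, and it is either contained in the interior of $\Gamma$ or disjoint from it. The same holds for each image of $\Gamma$. Remove the members for which containment occurs, and add all the images. The result is an invariant packing with a smaller compression, a contradiction. ∎

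**Refining on the compression.** Let $\chi$ be a known coloring and $\mathcal F$ a known packing inside a known set $Y$. Suppose that for each kind $\kappa$ in $\mathcal F$ we know an equitable coloring $\gamma_\kappa$ of $G[U_\kappa]$ that refines $(\chi,\rho,\sigma)$. Label each arc $a\to b$ by $(\kappa,\gamma_\kappa(a),\gamma_\kappa(b))$. Run 1-WL, starting from $\chi$, on the subgraph $M[Y]$ induced by the surviving nodes of $Y$. Each of its rounds costs $O(1)$ rounds of (1), since the terminals of a link can read each other's colors in the dominator forest. We claim:

**(E)** Once this run has stabilized at a coloring $\psi$, an equitable refinement of $\chi$ on $G[Y]$ is known $O(1)$ rounds later.

Keep $\psi$ on $M[Y]$, and color each interior node $x$ of a member by $(\kappa,\gamma_\kappa(x),\psi(a),\psi(b))$. This color determines the neighbor colors of $x$, because $\gamma_\kappa$ is equitable and identifies the terminals. For a node $v$ of $M[Y]$, the color $\psi(v)$ determines the neighbor colors in $M[Y]$. It also determines the multiset of directions, labels and opposite colors of the arcs at $v$. These give the colors of the neighbors of $v$ in the interiors, which proves (E).

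**Lemma A.8.** *For every known coloring $\chi$, such colorings $\gamma_\kappa$ are known for all kinds after $O(1)$ rounds.*

*Proof.* We use induction on the Strahler number $j\le2p+1$ of the kind, treating all kinds with the same $j$ in parallel. Let $Y=\{x\in U_\kappa:\sigma(x)<j\}$. Let $\chi'(x)$ record $(\chi,\rho,\sigma)(x)$ and the levels of the neighbors of $x$ in $U_\kappa\setminus Y$. Take the packing that Lemma A.7 gives for $Y$. Its members have smaller Strahler number, so the induction hypothesis applies to them with $\chi'$.

Suppose $M[Y]$ has a path on $\ell(f,m_0)$ nodes. This path lies in the interior $X$ of one link of kind $\kappa$. Lemma A.2 gives a chain whose lift lies in $X$ and so avoids $R$. Lemma A.6 then gives a link with both terminals and an interior node on the path. All nodes of this link have $\sigma<j$, so it avoids the two neighbors of $X$. Being connected, it lies in $X$, and hence in $Y$. This contradicts Lemma A.7.

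By Lemma A.3 and (E), an equitable refinement $\eta$ of $\chi'$ on $G[Y]$ is therefore known after $O(1)$ rounds. For $x\in U_\kappa\setminus Y$, let $\eta(x)$ consist of $\chi'(x)$ and the multiset of $\eta$ on the neighbors of $x$ in $Y$. Finally, let $\gamma_\kappa(x)$ consist of $\eta(x)$ and the list of values of $\eta$ on those nodes of its link that lie outside $Y$. The first terminal can collect this list and pass it down. By (S), the nodes on the list are identified by their levels, so $\gamma_\kappa$ is equitable. ∎

### A.4 Halving the root set

**Proposition A.9.** *If a nonempty set $R$ is known, then $O(1)$ rounds later either $\mathrm{wl}$ is known, or a nonempty set of size at most $|R|/2$ is known.*

*Proof.* All computations below take $O(1)$ rounds. We may assume that $R$ is a single color class after them, since otherwise its smallest class is the required set.

Apply Lemma A.7 with $Y=V$ and Lemma A.8 with $\chi=c_0$, and run 1-WL on $M$. By (E), we are done if this run stabilizes in $O(1)$ rounds. Put $\ell=\ell(f,11(m_0+2))$. By Lemma A.3, we may assume that $M$ has a path on $\ell$ nodes.

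By Lemmas A.6 and A.7, every chain in $M$ with $m_0$ pieces meets $R$. Call a chain *rich* if it has 11 pieces and each piece $P_i$ contains a node $r_i\in R$ that is not a joint. Lemma A.2 yields a rich chain, by merging pieces in groups of $m_0+2$. Choose a rich chain with the fewest nodes. After removing $s_0$ and $s_{11}$ it has no path on $\ell$ nodes, since Lemma A.2 would give a smaller rich chain. By Lemma A.3, some round $i=O(1)$ of the run leaves the partition of the chain unchanged.

The *cone* of $r\in R$ is $\{x:r\preceq x\}$. The cones cover $V$.

*Case 1: some cone lies in the lifted chain.* All nodes of $R$ have the same color, so the colors of round $i$ that occur in one cone occur in every cone. Each of them therefore occurs in the chain. Thus round $i$ splits no class of $M$, and the run has stabilized.

*Case 2: no cone lies in the lifted chain.* We now work in the lifted chain. From each of its nodes in $R$, a rising path inside it leads to $s_0$ or to $s_{11}$. By symmetry, assume that $r_6$ reaches $s_{11}$ in this way. Then $s_6\preceq s_7\preceq\dots\preceq s_{11}$, and none of these joints is in $R$. A rising path cannot visit $s_7$ before $s_6$. So for $j\ge8$, every $r\in R\cap P_j$ reaches $s_{11}$ and satisfies $r\preceq s_j$.

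Let $A(y)=\{r\in R:r\preceq y\}$. Then $r_8,r_9\in A(s_9)$. Also $A(s_9)\subsetneq A(s_{11})$, because a path from $r_{11}$ can leave $P_{11}$ only through joints of level greater than $\rho(s_9)$. Hence $s_9$ belongs to the known set

$$B=\{y:\rho(y)=\rho(s_9),\ |A(y)|\ge2,\ \text{and }|A(y')|>|A(s_9)|\text{ for some }y'\succeq y\}.$$

Suppose the cone of $r_9$ contains another node $y\in B$, with witness $y'$. A rising path from $r_9$ through $y$ to $y'$ avoids $s_9$, and it cannot visit $s_8$ before $s_7$. So $y'\in P_8\cup P_9$. Every $r\in A(y')$ then lies in $P_8\cup P_9$, or satisfies $r\preceq s_7$ or $r\preceq s_9$. Thus $A(y')\subseteq A(s_9)$, a contradiction.

So the cone of $r_9$ contains exactly one node of $B$. Since $R$ is a single color class, so does every cone. Double counting gives $|R|=\sum_{y\in B}|A(y)|\ge2|B|$. ∎

Starting from $R=V$, the proposition shows that $\mathrm{wl}$ is known after $O_{f,p}(\log n)$ rounds. If $|R|=1$, the second outcome is impossible. This proves the second statement of Theorem 4.1.

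### A.5 Assembling the blocks

Now assume only that $G$ has no $F_f$ minor. Huynh et al. (2020, statement 1.2) prove that for every apex-forest $H_1$ and outerplanar graph $H_2$, the 2-connected graphs with neither as a minor have bounded pathwidth. An apex-forest is a graph that becomes a forest when one node is deleted. A fan is both an apex-forest and outerplanar, so all blocks of $G$ have pathwidth at most some $p=p(f)$.

Let $R$ be the set of nodes of minimum eccentricity. It is known after one round and lies within one block (Harary and Norman, 1953). The *core* is this block if $|R|\ge2$, and $R$ itself otherwise.

Say that $a$ *cuts off* $x$ if $x$ lies in a component of $G-a$ that avoids $R$. This is the proper ancestor relation of a forest $\mathcal T$ whose roots are the core nodes. Let $G_a$ be the graph induced by $a$ and its children. It is a union of blocks that share $a$, so it has pathwidth at most $p+1$. The core and the graphs $G_a$ partition the edges, and their distances agree with those of $G$.

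**The forest $\mathcal T$ is readable after $O(f)$ rounds.** Its ancestors are dominators, so we only need to find their levels. Fix $k$. Let $Y$ consist of the nodes $x$ with $\rho(x)>k$ that have a dominator $a$ of level $k$ and satisfy

$$d(x,y)\le2(\rho(x)-k)\ \Longrightarrow\ a\preceq y\qquad\text{for all $y$ of level $\rho(x)$}. \tag{3}$$

The converse implication always holds. So (3) can be tested by comparing a count made by $x$ with a count made by $a$.

Adjacent nodes of $Y$ have the same dominator $a$. This follows from (3) if their levels are equal, and from the definition of dominance otherwise. The only possible neighbor at level $k$ of a component of $G[Y]$ is this node $a$. Apply Lemma A.1, with $W$ the set of nodes outside $Y$ whose level is not $k$. Each component with no neighbor in $W$ is cut off by its node $a$.

Conversely, let $Z$ be a component of $G-a$ that avoids $R$, where $\rho(a)=k$. Take $x\in Z$, and let $y$ have the same level with $a\not\preceq y$. Then $y\notin Z$, so $d(x,y)=d(x,a)+d(a,y)>2(\rho(x)-k)$. Thus $Z$ is a component of $G[Y]$ with no neighbor in $W$. Running this for all $k$ in parallel proves the claim.

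**Simulating the blocks.** One round of (1) on the core, and on all the $G_a$ in parallel, costs $O(1)$ rounds on $G$. This is immediate for core nodes and for the node $a$ of $G_a$. A child $x$ of $a$ collects the distances and simulated colors of all nodes $y$ whose parent has level $\rho(a)$. Those $y$ that are not children of $a$ satisfy $d(x,y)=d(x,a)+d(a,y)$. So $a$ can collect their contribution, and $x$ can subtract it. Finally, $x$ reads the simulated color of $a$.

**Computing the types.** Let $\sigma\le\log_2n$ now be the Strahler number of $\mathcal T$, which is known after $O(\log n)$ rounds by Lemma A.4. A child is *heavy* if it has the same $\sigma$ as its parent, and *light* otherwise. Each node has at most one heavy child.

We define labels $\mu$ and $\theta$ from the leaves upward. In $G_a$, give $a$ and its heavy child two reserved colors, and give each light child $y$ the color $\theta(y)$. For each child $x$ of $a$, let $\mu(x)$ be its 1-WL type in this colored graph. Put

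$$\theta(a)=\big(c_0(a),\{\!\{(\mu(x),\theta(x)):x\text{ a child of }a\}\!\}\big).$$

Suppose $\theta$ is known on $\{\sigma<j\}$. Then the colorings of all $G_a$ with $\sigma(a)=j$ are known, and $a$ has a unique color in $G_a$. By Proposition A.9 and Lemma 3.1, $O(1)$ simulated rounds determine $\mu$ on all these graphs at once.

The label $\mu(x)$ records whether $x$ is heavy and, if it is light, records $\theta(x)$. Hence $\theta(a)$ is determined by the features and the multisets of child labels $\mu$ along the path of heavy children starting at $a$. The node $a$ collects these, ordered by level, in $O(1)$ rounds. So after $O(\log n)$ rounds, $\theta$ is known everywhere and $\mu$ is known outside the core.

For a core node $x$, let $\mu(x)$ be its 1-WL type in the core colored by $\theta$. By Proposition A.9, this is known after $O(\log n)$ further rounds.

Finally, color each node by the sequence of pairs $(\mu,\theta)$ along its ancestors. This coloring is known and refines $c_0$. To see that it is equitable, consider the neighbors of a node $x$.

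- The colors of its adjacent children are determined by the color of $x$, through $\theta(x)$. This is because $\mu$ records adjacency to the parent.
- If $x$ is in the core, $\mu(x)$ determines the colors of its neighbors in the core.
- If $x$ has a parent $a$, then $\mu(x)$ determines whether $x$ is adjacent to $a$, and the multiset of $\mu$ on its adjacent siblings. The value $\theta$ of a sibling follows from its label $\mu$ if it is light, and from $\theta(a)$ if it is heavy.

An equitable refinement of $c_0$ determines $\mathrm{wl}$, so $\mathrm{wl}$ is known at time $O_f(\log n)$. ∎

## B Additional Results

The first example shows that linear depth does not depend on high degree or small diameter.

**Proposition B.1.** *For every $m\ge1$, there is a planar graph with $5m+3$ nodes, maximum degree at most four and three feature values on which matching 1-WL takes at least $m/2$ layers.*

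*Proof.* Take two rails $a_0a_1\cdots a_{2m}$ and $b_0b_1\cdots b_{2m}$ and a spine $o_0o_2\cdots o_{2m}$. Join $o_j$ to $a_j$ and $b_j$. Give the spine one feature, $a_0$ a second, and all other nodes a third. 1-WL separates $a_{2m}$ from $b_{2m}$, since only the former reaches $a_0$ while avoiding the spine.

Let $\tau$ swap the rails. For even $j$, the segment from $a_j$ to $a_{j+4}$ can be replaced by $a_jo_jo_{j+2}o_{j+4}a_{j+4}$, which has the same length. So nodes $x,y$ whose indices differ by at least five have a shortest path through the spine, and $d(x,y)=d(\tau x,y)$.

It follows by induction that $c_t(x)=c_t(\tau x)$ whenever the index of $x$ exceeds $4t$. To compare the two multisets in (1), apply $\tau$ to the nodes within four indices of $x$ and fix all others. Taking $x=a_{2m}$ proves the claim. ∎

The second example shows that the halving in Proposition A.9 can be needed logarithmically often.

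**Proposition B.2.** *For every $h\ge3$, there is a graph with $6\cdot2^h$ nodes, three feature values, pathwidth at most seven and no $F_{15}$ minor on which matching 1-WL takes at least $h-2$ layers.*

*Proof.* Positions are taken modulo $2^h$. For each integer $i$, place a hub at $i$, two nodes at $i-\frac14$, two at $i+\frac14$, and a joint at $i+\frac12$. *Bead* $i$ consists of the seven nodes in $[i-\frac12,i+\frac12]$. Its hub is adjacent to the other six, and the nodes at $i\pm\frac14$ are adjacent to the joint at $i\pm\frac12$.

Add a perfect matching on the four nodes at $i\pm\frac14$. Call the bead *crossed* if $i=2^\nu u$ with $\nu\le h-3$ and $u\equiv\pm3\pmod8$. The matching joins different positions in crossed beads and equal positions in the others. The features distinguish hubs with $4\mid i$, other hubs, and non-hubs.

The beads, each with one fixed joint added, form a path decomposition of width seven. The joints in a connected set are consecutive, so the edges between two disjoint connected sets lie in at most two beads. This excludes $F_{15}$.

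We claim that for $2\le t\le h$, the color $c_{t-2}$ depends only on position, up to sign and modulo $2^t$. This holds for $t=2$. For the step, a map $x\mapsto\pm x+2^{t+1}z$ of positions induces a bijection of nodes that preserves $c_{t-2}$. It also preserves all distances, except possibly those among the four matched nodes of one bead, since any other shortest path can use a hub in place of a matching edge.

Each matched node of bead $i$ sees one of the other three at distance one and two at distance two. If $2^{t-1}\mid i$, all four have the same color, so the matching is irrelevant. Otherwise $\nu\le t-2$, and the map preserves whether the bead is crossed. This proves the claim. With $t=h-1$, the hubs $0$ and $2^{h-1}$ share the color $c_{h-3}$.

It remains to show that 1-WL separates these hubs. Let $Z_t$ be the set of hubs at multiples of $2^t$. The features identify $Z_2$. Suppose 1-WL identifies $Z_t$, where $t<h$. It then determines distances to $Z_t$, and so identifies the hubs with $\nu=t-2$. In their beads the positions $i\pm\frac14$ have different distances to $Z_t$, so it also identifies which of these beads are crossed. For the hub $2^tz$, the nearest such beads are at $2^{t-2}(4z\pm1)$, and they are crossed exactly when $z$ is odd. Hence 1-WL identifies $Z_{t+1}$, and eventually $Z_h=\{0\}$. ∎

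By Theorem 4.1, the depth needed on these graphs is $\Theta(\log n)$, and it drops to $O(1)$ when any one node is given a unique feature.
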